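# Overlapping Capacity Constraints Across Nests: The Approximation Threshold for Small Products Under the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study assortment optimization under the standard nested logit model with an arbitrary number $L$ of capacity constraints, each spanning an arbitrary group of nests. We assume that products are small, in the sense that no product uses more than a fraction $\epsilon^2/\ln(2L/\epsilon)$ of any capacity. Under the multinomial logit model, this assumption allows nearly optimal solutions. We show that under the nested logit model a loss remains however small the products are, and we determine this loss exactly. Suppose that the dissimilarity parameters are at most $\gamma<1$ and each constraint limits the space used by a group of nests. We give a deterministic polynomial time algorithm whose approximation factor tends to $1+\gamma(1-\gamma)^{1/\gamma-1}$ as $\epsilon\to0$, and we prove that any smaller factor is NP-hard. The threshold is $5/4$ at $\gamma=1/2$ and approaches two as $\gamma\to1$. More generally, we find the threshold for arbitrary packing constraints with small products, as an explicit function of $\gamma$ and the rank of the constraints within a nest. For a single space constraint, we find the worst-case gap of the multiple choice knapsack relaxation in the limit where one product from each nest takes negligible space.

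&nbsp;

A retailer rarely faces a single capacity. A product category may share a fixture with some categories, a delivery with others and a back room with yet others. When the categories are the nests of a nested logit model, each shared resource puts a constraint across a group of nests, and these groups overlap.

Feldman and Topaloglu (2015) study one constraint across all nests and note that separate limits on individual nests can be added. In their experiments, the optimality gaps shrink as each product takes a smaller share of the capacity. They relate this trend to the knapsack problem, whose linear programming relaxation becomes exact for small items. For linear objectives, the same principle holds with any number of constraints. This raises the question of whether small products also make capacity constraints across nests easy.

The answer is no, because the value of a nest is not concave in the capacity it receives. A nest may earn well from one expensive product or from a broad range of cheap ones, but not from both, since the cheap products draw customers away from the expensive one. Splitting the products into smaller pieces does not remove this choice, and overlapping constraints make the choices of different nests hard to coordinate. In this paper, we measure exactly how much revenue this difficulty costs.

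**Main Contributions.** We consider $L$ linear capacity constraints with nonnegative coefficients. We assume that the dissimilarity parameters are at most one and that a customer who selects a nest makes a purchase. Two quantities govern the problem. The first is the largest dissimilarity parameter $\gamma$ that is below one. The second is the largest rank $d$ of the constraint matrix restricted to a single nest. Any system of cardinality constraints on groups of nests has $d=1$, as does any system of space constraints, and a mixture of the two has $d\le2$. We define

$$
\rho(d,\gamma)=\begin{cases}1+d\,\gamma\,(1-\gamma)^{1/\gamma-1}&\text{if } d\le(1-\gamma)^{-1/\gamma},\\ d^{\gamma}&\text{otherwise.}\end{cases}\tag{1}
$$

Our first result is a deterministic $\rho(d,\gamma)/(1-7\epsilon)$-approximation algorithm. It applies when $\epsilon\le1/10$ and no product uses more than a fraction $\epsilon^2/\ln(2L/\epsilon)$ of any capacity. Its running time is polynomial in the input size and $1/\epsilon$, with the numbers of nests and constraints and the rank all part of the input.

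Our second result is that any constant factor below $\rho(d,\gamma)$ is NP-hard, for every $d$ and every rational $\gamma\in(0,1)$, even when the products are polynomially small. Thus, (1) is the approximation threshold for small products. Table 1 gives some values. The threshold rises to $d+1$ as $\gamma\to1$, although it equals one when all dissimilarity parameters are exactly one.

Our third result concerns a single space constraint. Even here, the multiple choice knapsack relaxation of Feldman and Topaloglu (2015) does not become exact for small products. When one product from each nest takes negligible space and all dissimilarity parameters are at most $\gamma$, its worst-case gap is exactly $\sigma(\gamma)=\max_{q\in[0,1]}\{1-q+q(2-q)^\gamma\}$.

| $\gamma$ | $\rho(1,\gamma)$ | $\rho(2,\gamma)$ | $\rho(3,\gamma)$ | $\rho(10,\gamma)$ | $\sigma(\gamma)$ |
|---|---|---|---|---|---|
| 0.25 | 1.105 | 1.211 | 1.316 | 1.778 | 1.054 |
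| 0.50 | 1.250 | 1.500 | 1.750 | 3.162 | 1.113 |
| 0.75 | 1.472 | 1.945 | 2.417 | 5.623 | 1.178 |
| $\to1$ | 2 | 3 | 4 | 11 | 1.25 |

Table 1: Approximation thresholds and the single constraint gap for small products.

**Related Literature.** Davis et al. (2014) solve the unconstrained problem, and Gallego and Topaloglu (2014) handle constraints that are separable by nests. The closest work is Feldman and Topaloglu (2015), who solve the problem exactly under one cardinality constraint across nests and give a 4-approximation under one space constraint. We use their fixed point approach, and our relaxation extends theirs. Approximation schemes for one space constraint are given by Désir et al. (2022) and, for an arbitrary number of nests, by Segev (2022). Le and Mai (2023) and Pham and Mai (2026) allow general linear constraints under more general choice models, using integer programming methods without polynomial running time bounds. We are not aware of an earlier approximation threshold for the nested logit model with arbitrarily many overlapping constraints.

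Our assumption on product sizes is the usual large capacity regime for packing problems. In this regime, randomized rounding is nearly optimal for linear objectives (Raghavan and Thompson 1987, Raghavan 1988), and a factor close to $e/(e-1)$ is achievable for monotone submodular objectives (Azar and Gamzu 2012). Our hardness result shows that neither guarantee carries over to the nested logit model in general.

Several of our tools are known. The idea of replacing a nest by a linear function is due to Gallego and Topaloglu (2014). We solve the relaxation by approximate separation, as in Fleischer et al. (2011). Lemma 4 is a total sensitivity bound in the sense of Langberg and Schulman (2010), proved with the barycentric spanners of Awerbuch and Kleinberg (2008). We use pipage rounding (Ageev and Sviridenko 2004, Calinescu et al. 2011) with a pessimistic estimator, as Harvey and Olver (2014) do. Rounding along a sorted list goes back to Shmoys and Tardos (1993). The limiting value two for $d=1$ mirrors the classical factor between a quasiconcave function and its least concave majorant (Bennett and Sharpley 1988). The new ingredients are the thinning and reweighting in Section 3 and the construction in Section 5, which builds on a hardness theorem of Guruswami and Lee (2018).

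**Organization.** Section 1 states the problem and Section 2 gives its relaxation. Section 3 shrinks the subsets that the relaxation uses in each nest, and Section 4 rounds the result to an assortment. Section 5 proves the matching hardness. Section 6 treats a single space constraint, and Section 7 concludes.

## 1 Problem Formulation

The nests are indexed by $M=\{1,\ldots,m\}$ and the products in each nest by $N=\{1,\ldots,n\}$. Product $j$ in nest $i$ has preference weight $v_{ij}>0$ and revenue $r_{ij}\ge0$, and at least one revenue is positive. Nest $i$ has dissimilarity parameter $\gamma_i\in(0,1]$, and the no purchase option has weight $v_0>0$. For $S\subset N$, we let $V_i(S)=\sum_{j\in S}v_{ij}$ and $R_i(S)=\sum_{j\in S}v_{ij}r_{ij}/V_i(S)$, with $R_i(\emptyset)=0$. The expected revenue of an assortment is

$$
\Pi(S_1,\ldots,S_m)=\frac{\sum_{i\in M}V_i(S_i)^{\gamma_i}R_i(S_i)}{v_0+\sum_{i\in M}V_i(S_i)^{\gamma_i}}.
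$$

There are $L\ge1$ capacities, each normalized to one. Product $j$ in nest $i$ uses $w_{\ell ij}\ge0$ units of capacity $\ell$, and we write $C_{\ell i}(S)=\sum_{j\in S}w_{\ell ij}$. The problem is

$$
z^*=\max\Big\{\Pi(S_1,\ldots,S_m)\;:\;\sum_{i\in M}C_{\ell i}(S_i)\le1\quad\forall\,\ell=1,\ldots,L\Big\}.\tag{2}
$$

A feasible assortment is $\alpha$-approximate if its expected revenue is at least $z^*/\alpha$.

We say that the *product size* is at most $\delta$ if $w_{\ell ij}\le\delta$ for all $\ell,i,j$. We say that the *rank* is at most $d$, for an integer $d\ge1$, if the $L\times n$ matrix $(w_{\ell ij})_{\ell,j}$ has rank at most $d$ for each nest $i$. For example, a cardinality constraint on a group $E\subset M$ has the form $\sum_{i\in E}|S_i|\le c$. A space constraint has the same form, with $|S_i|$ replaced by the total space requirement of $S_i$. Each of these two types contributes at most one to the rank, however many constraints there are. The rank of the full constraint matrix is unrestricted.

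We let $\gamma\in(0,1)$ be an upper bound on those $\gamma_i$ that are smaller than one, and we write $\rho=\rho(d,\gamma)$. If all $\gamma_i$ equal one, then we set $\rho=1$. Formula (1) makes sense for any real first argument $y\ge0$. The graph of $\rho(\cdot,\gamma)$ starts at $(0,1)$, follows the tangent to $y^\gamma$ until they touch at $y=(1-\gamma)^{-1/\gamma}$, and then follows $y^\gamma$. Therefore, $\rho(\cdot,\gamma)$ is concave and increasing, and

$$
\rho(y,\gamma)\ge\max\{1,y\}^\gamma\qquad\forall\,y\ge0.\tag{3}
$$

Powers, logarithms and exponentials can be evaluated to polynomially many bits in polynomial time. We suppress the resulting errors, which can be absorbed in $\epsilon$.

## 2 Fixed Point Relaxation

In this section, we give an upper bound on $z^*$ and show that it can be approximated efficiently. For $z\ge0$, we let $g_i(S\,|\,z)=V_i(S)^{\gamma_i}(R_i(S)-z)$. For any $\beta\in[0,1]$, we have

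$$
\sum_{i\in M}g_i(S_i\,|\,z)\ge\beta\,v_0z\quad\Longrightarrow\quad\Pi(S_1,\ldots,S_m)\ge\beta z,\tag{4}
$$

because the left side says that the numerator of $\Pi$ is at least $z(\beta v_0+\sum_iV_i(S_i)^{\gamma_i})$. The relaxation picks a probability distribution $\lambda_i$ over the subsets in each nest and enforces the capacities in expectation:

$$
f^R(z)=\max_{\lambda\ge0}\Big\{\sum_{i,S}\lambda_i(S)\,g_i(S\,|\,z)\;:\;\sum_{i,S}\lambda_i(S)\,C_{\ell i}(S)\le1\ \ \forall\,\ell,\quad\sum_S\lambda_i(S)=1\ \ \forall\,i\Big\}.\tag{5}
$$

The function $f^R$ is continuous, nonnegative and nonincreasing, so a unique $\hat z$ satisfies $v_0\hat z=f^R(\hat z)$. An optimal assortment shows that $f^R(z^*)\ge v_0z^*$, which gives $\hat z\ge z^*$.

The next lemma bounds the contribution of a nest from below by a power of a linear function, and the bound can be made exact at any subset with a positive contribution.

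**Lemma 1** *Fix a nest $i$, $z\ge0$ and $s>0$. Let $a_j=v_{ij}(r_{ij}-z-(1-\gamma_i)s)/\gamma_i$ and $a(T)=\sum_{j\in T}a_j$. If $a(T)\ge0$, then*

$$
g_i(T\,|\,z)\ge s^{1-\gamma_i}a(T)^{\gamma_i}.
$$

*If $s=R_i(T)-z$, then $a(T)=V_i(T)\,s$ and equality holds.*

*Proof.* The empty set is immediate. Otherwise, we have $R_i(T)-z=\gamma_i\,a(T)/V_i(T)+(1-\gamma_i)s$. By the weighted inequality of arithmetic and geometric means, this quantity is at least $(a(T)/V_i(T))^{\gamma_i}s^{1-\gamma_i}$. Multiplying by $V_i(T)^{\gamma_i}$ gives the inequality. If $s=R_i(T)-z$, then the identity gives $a(T)/V_i(T)=s$, so the two means coincide. □

Problem (5) has exponentially many variables, but Lemma 1 reduces approximate separation for its dual to a knapsack problem. This gives the following lemma, which is proved in the appendix.

**Lemma 2** *Assume that the product size is at most one and let $\epsilon\in(0,1/2]$. In time polynomial in the input size and $1/\epsilon$, we can find $z\ge(1-\epsilon)\hat z$ and a feasible solution to problem (5), with polynomial support, whose objective value at $z$ is at least $(1-\epsilon)v_0z$.*

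In the next two sections, we fix $z$ and write $g_i(S)$ for $g_i(S\,|\,z)$.

## 3 Shrinking the Subsets in a Nest

We cannot round problem (5) by sampling from each $\lambda_i$. Although products are small, a sampled subset can exceed the average consumption of its nest by a large share of a capacity. In this section, we replace $\lambda_i$ by a distribution whose outcomes exceed this average by at most $\delta$. We first thin the large subsets and then sample them more often to compensate.

### 3.1 Thinning One Subset

A *plan* for nest $i$ starts with an ordered list of distinct products and a vector $p\in[0,1]^n$ that vanishes off the list. A subset $T$ *conforms* to the plan if it consists of listed products and, for every prefix $J$ of the list, $|T\cap J|\ge\lfloor\sum_{j\in J}p_j\rfloor$. The plan also specifies an affine function $\psi$, with nonnegative coefficients and constant term, such that

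$$
g_i(T)\ge\psi(\mathbf 1_T)\quad\text{for every conforming }T.
$$

The *value* of the plan is $\psi(p)$, and its *load* on capacity $\ell$ is $\sum_jw_{\ell ij}\,p_j$. The empty list with $\psi=0$ is a plan with zero value and zero loads.

We would like to keep a fraction $t$ of the consumption of a subset and a fraction $t^{\gamma_i}$ of its contribution. Keeping each product with probability $t$ fails when a few products carry most of the contribution. The next lemma shows that one additional product, in expectation, repairs this failure.

**Lemma 3** *Assume that the product size is at most $\delta$. For any $S\subset N$ and $t\in(0,1]$, we can construct in polynomial time a plan for nest $i$ with value at least $t^{\gamma_i}g_i(S)$ and with load at most*

$$
\min\{\,t^{\gamma_i}C_{\ell i}(S),\ \ t\,C_{\ell i}(S)+\delta\,\}
$$

*on every capacity $\ell$.*

*Proof.* If $g_i(S)\le0$, then we use the empty plan. Otherwise, we take $s=R_i(S)-z$ in Lemma 1. We list the products in $S$ with $a_j>0$, relabeled so that $a_1\ge\cdots\ge a_k$, and set $a_{k+1}=0$. We define

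$$
P_h=\min\{h\,t^{\gamma_i},\,1+h\,t\}\quad(h=0,\ldots,k),\qquad p_h=P_h-P_{h-1}\quad(h=1,\ldots,k).
$$

Since $P_h$ is the minimum of two affine functions with slopes $t^{\gamma_i}$ and $t$, we have $t\le p_h\le t^{\gamma_i}$. Also, $\sum_h(p_h-t)=P_k-kt\le1$. These facts give both bounds on the load.

To construct $\psi$, we let $\Delta_h=a_h-a_{h+1}\ge0$ and $\mathcal H=\{h\in\{1,\ldots,k\}:P_h=h\,t^{\gamma_i}\}$. We define

$$
A=\sum_{h\in\mathcal H}h\,\Delta_h,\qquad B=\sum_{h\notin\mathcal H}h\,\Delta_h,\qquad\xi(x)=\sum_{h\in\mathcal H}\Delta_h\,(x_1+\cdots+x_h).
$$

Then $A+B=a_1+\cdots+a_k\ge a(S)$ and $\xi(p)=t^{\gamma_i}A$. If $T$ conforms and $h\notin\mathcal H$, then $T$ includes at least $\lfloor1+ht\rfloor\ge ht$ of the first $h$ products. Therefore,

$$
a(T)=\sum_{h=1}^k\Delta_h\,|T\cap\{1,\ldots,h\}|\ge\xi(\mathbf 1_T)+tB.
$$

We set

$$
\psi(x)=s^{1-\gamma_i}\Big[(tB)^{\gamma_i}+\frac{\xi(x)}{A}\big((A+tB)^{\gamma_i}-(tB)^{\gamma_i}\big)\Big],
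$$

dropping the second term if $A=0$. We have $\xi(\mathbf 1_T)\in[0,A]$, and the concave function $u\mapsto(u+tB)^{\gamma_i}$ lies above its chord on $[0,A]$. Thus, Lemma 1 gives $g_i(T)\ge\psi(\mathbf 1_T)$, so we have a plan. Its value is

$$
\psi(p)=t^{\gamma_i}s^{1-\gamma_i}\big[B^{\gamma_i}+(A+tB)^{\gamma_i}-(tB)^{\gamma_i}\big]\ge t^{\gamma_i}s^{1-\gamma_i}(A+B)^{\gamma_i}\ge t^{\gamma_i}g_i(S).
$$

The first inequality holds because $(A+u)^{\gamma_i}-u^{\gamma_i}$ is nonincreasing in $u$ and $tB\le B$. The second uses the equality case of Lemma 1. □

### 3.2 Reweighting the Subsets

We fix a distribution $\lambda_i$ and let $b_{\ell i}=\sum_S\lambda_i(S)\,C_{\ell i}(S)$. We measure how far a subset exceeds these averages by

$$
Y_i(S)=\max_{\ell\,:\,b_{\ell i}>0}\ C_{\ell i}(S)/b_{\ell i},
$$

where an empty maximum is zero. The rank enters the analysis of the algorithm only through the next lemma.

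**Lemma 4** *If the rank is at most $d$, then $\sum_S\lambda_i(S)\,Y_i(S)\le d$.*

*Proof.* The vectors $(w_{\ell ij}/b_{\ell i})_{j\in N}$ with $b_{\ell i}>0$ span a space of dimension $d'\le d$. Among them, choose $d'$ vectors that span a parallelepiped of largest volume, with indices $\ell_1,\ldots,\ell_{d'}$. By Cramer's rule, each of the vectors is a combination of the chosen ones with coefficients in $[-1,1]$. Since the chosen vectors are nonnegative, we get $Y_i(S)\le\sum_{h=1}^{d'}C_{\ell_hi}(S)/b_{\ell_hi}$. Each term on the right has expectation one under $\lambda_i$. □

We now combine the last two lemmas.

**Lemma 5** *Assume that the product size is at most $\delta$, the rank is at most $d$ and $g_i\ge0$ on the support of $\lambda_i$. In time polynomial in the input size and the size of this support, we can construct a distribution over plans for nest $i$ with expected value at least $\sum_S\lambda_i(S)g_i(S)/\rho$, whose loads $X_{\ell i}$ satisfy*

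$$
\mathbb E X_{\ell i}\le b_{\ell i}\qquad\text{and}\qquad X_{\ell i}\le b_{\ell i}+\delta\ \text{ with probability one.}\tag{6}
$$

*Proof.* If $\gamma_i=1$, then one plan suffices. We list the products with $r_{ij}>z$, set $p_j=\sum_{S\ni j}\lambda_i(S)$ for these products and let $\psi(x)$ be the sum of $v_{ij}(r_{ij}-z)x_j$ over the list. The value is at least $\sum_S\lambda_i(S)g_i(S)$ and the loads are at most $b_{\ell i}$.

If $\gamma_i<1$, then we let $t(S)=1/\max\{1,Y_i(S)\}$ and $Z=\sum_S\lambda_i(S)\,t(S)^{-\gamma_i}$. By (3), Jensen's inequality and Lemma 4,

$$
1\le Z\le\sum_S\lambda_i(S)\,\rho(Y_i(S),\gamma)\le\rho(d,\gamma).
$$

With probability $\lambda_i(S)\,t(S)^{-\gamma_i}/Z$, we use the plan that Lemma 3 constructs from $S$ and $t(S)$. The factor $t(S)^{\gamma_i}$ in that lemma cancels the factor in this probability. Thus, the expected value is at least $\sum_S\lambda_i(S)g_i(S)/Z$, and the first load bound gives $\mathbb EX_{\ell i}\le b_{\ell i}/Z\le b_{\ell i}$.

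Every $S$ in the support satisfies $t(S)\,C_{\ell i}(S)\le b_{\ell i}$. This follows from the definition of $Y_i$ when $b_{\ell i}>0$, and from $C_{\ell i}(S)=0$ when $b_{\ell i}=0$. The second load bound then gives $X_{\ell i}\le b_{\ell i}+\delta$. □

## 4 Approximation Algorithm

In this section, we turn the distributions over plans into one feasible assortment. The two conditions in (6) make the total loads concentrated, even when a single nest uses most of a capacity.

**Lemma 6** *Let $\epsilon\in(0,1/10]$ and assume that the product size is at most $\delta=\epsilon^2/\ln(2L/\epsilon)$. Suppose that each nest has an explicitly given distribution over plans satisfying (6), with $\sum_ib_{\ell i}\le1-4\epsilon$ for all $\ell$. Let $\Psi>0$ be the total expected value. Then, in deterministic polynomial time, we can find a feasible assortment with $\sum_ig_i(T_i)\ge(1-\epsilon)\Psi$.*

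*Proof.* We first analyze a random experiment. Draw a plan independently for each nest $i$, with vector $p_i$ and function $\psi_i$. Given the plans, let the variables $x_{ij}\in\{0,1\}$ be independent with means $p_{ij}$. We let $\theta=\epsilon/\delta$, $\psi(x)=\sum_i\psi_i(x_i)$ and $W_\ell(x)=\sum_{i,j}w_{\ell ij}x_{ij}$, and we define

$$
\Phi(x)=\psi(x)\Big(1-\sum_{\ell=1}^Le^{\theta(W_\ell(x)-1)}\Big).
$$

We claim that $\mathbb E\Phi\ge(1-\epsilon)\Psi$. We use the bound $e^u\le1+u+u^2$ for $u\le1$, and we let $\theta'=(1+\epsilon)\theta$. For $w\in[0,\delta]$ and a Bernoulli variable $x$ with mean $p$, we have $\mathbb Ee^{\theta wx}\le e^{\theta'wp}$ and $\mathbb E[x\,e^{\theta wx}]\le e^\epsilon p$. Expanding $\psi$ into its nonnegative terms gives

$$
\mathbb E\big[\psi(x)\,e^{\theta W_\ell(x)}\,\big|\,\text{plans}\big]\le e^\epsilon\sum_{i\in M}\psi_i(p_i)\prod_{i'\in M}e^{\theta'X_{\ell i'}}.\tag{7}
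$$

If $X\in[0,b+\delta]$ and $\mathbb EX\le b$, then convexity of the exponential gives

$$
\mathbb Ee^{\theta'X}\le e^{\theta'b}\,\frac{\delta\,e^{-\theta'b}+b\,e^{\theta'\delta}}{b+\delta}\le e^{\theta'b}(1+\theta'^2b\,\delta)\le e^{(1+3\epsilon)\theta b},\tag{8}
$$

where we use $\theta'\delta=\epsilon+\epsilon^2$ and $(1+\epsilon)(1+\epsilon+\epsilon^2)\le1+3\epsilon$. In the $i$th term of (7), we bound $X_{\ell i}$ by $b_{\ell i}+\delta$. The other nests are independent of nest $i$, and we apply (8) to them. Since $e^{\epsilon+\theta'\delta}\le2$ and $(1+3\epsilon)(1-4\epsilon)\le1-\epsilon$, we obtain

$$
\mathbb E\big[\psi(x)\,e^{\theta(W_\ell(x)-1)}\big]\le2\,\Psi\,e^{-\epsilon\theta}=\epsilon\,\Psi/L.
$$

Adding over $\ell$ proves the claim.

Next, we remove the randomness. The function $\Phi$ is a sum of polynomially many products of factors that each depend on one nest, so its conditional expectations can be computed in polynomial time. We fix the plans one nest at a time without decreasing the conditional expectation. For the chosen plans, let $\bar\Phi(p)$ be the expectation of $\Phi$ when the $x_{ij}$ are independent with means $p_{ij}$. At the vectors of the chosen plans, we have $\bar\Phi(p)\ge(1-\epsilon)\Psi$.

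The functions $\psi$ and $e^{\theta W_\ell}$ are nonnegative, nondecreasing and supermodular, so their product is supermodular. Since $\psi$ is affine, $\Phi$ is submodular. Thus, the multilinear function $\bar\Phi$ has nonpositive mixed second derivatives. It is therefore convex along any direction that raises one coordinate and lowers another at the same rate.

In each nest, we repeatedly take the two earliest listed products with fractional coordinates. We move these coordinates, preserving their sum, until one becomes integral. By convexity, one of the two directions does not decrease $\bar\Phi$. If a single fractional coordinate remains in the nest, then we round it to the better of zero and one, which does not decrease $\bar\Phi$ by linearity. Let $x$ be the resulting binary vector and $(T_1,\ldots,T_m)$ be the corresponding assortment.

Each $T_i$ conforms to its plan. Indeed, as long as a prefix $J$ has two fractional coordinates, every step in this nest takes place inside $J$ and preserves its sum. The first time that $J$ has at most one fractional coordinate, it therefore has $\lfloor\sum_{j\in J}p_{ij}\rfloor$ coordinates equal to one, and these never change.

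Finally, we have $\Phi(x)\ge(1-\epsilon)\Psi>0$ and $\psi(x)\ge0$. The second factor of $\Phi(x)$ must then be positive, so $W_\ell(x)<1$ for all $\ell$. Hence, the assortment is feasible, and $\sum_ig_i(T_i)\ge\psi(x)\ge\Phi(x)\ge(1-\epsilon)\Psi$. □

The next theorem is our first main result.

**Theorem 7** *Let $\epsilon\in(0,1/10]$. Assume that the rank is at most $d$ and the product size is at most $\epsilon^2/\ln(2L/\epsilon)$. In deterministic time polynomial in the input size and $1/\epsilon$, we can find a feasible solution to problem (2) with*

$$
\Pi(T_1,\ldots,T_m)\ge\frac{1-7\epsilon}{\rho}\,\hat z\ge\frac{1-7\epsilon}{\rho}\,z^*.
$$

*Proof.* We obtain $z$ and $\lambda$ from Lemma 2. We move all weight from subsets with $g_i(S)<0$ to the empty set. We then multiply the weights by $1-4\epsilon$ and give the remainder in each nest to the empty set. Now $\sum_ib_{\ell i}\le1-4\epsilon$ for all $\ell$, and the objective value is at least $(1-4\epsilon)(1-\epsilon)v_0z>0$. Lemmas 5 and 6 give a feasible assortment with

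$$
\sum_{i\in M}g_i(T_i)\ge(1-4\epsilon)(1-\epsilon)^2\,v_0z/\rho.
$$

The result follows from (4), together with $z\ge(1-\epsilon)\hat z$ and $(1-4\epsilon)(1-\epsilon)^3\ge1-7\epsilon$. □

The algorithm uses neither $d$ nor a factorization of the constraint matrix.

## 5 Hardness of Approximation

In this section, we show that the factor $\rho(d,\gamma)$ cannot be improved. All nests have the same dissimilarity parameter $\gamma\in(0,1)$.

### 5.1 Constructing the Nests

We build a nest with several groups of products, such that mixing groups earns little more than using the best one. Given $\eta>0$, we choose $\Lambda>1$ so that $\Lambda^{-\gamma/2}\le\eta$ and $\Lambda^{-(1-\gamma)/2}\le\eta$. For $h=0,\ldots,d$, group $h$ has $n_h$ identical products, each with preference weight $\Lambda^h/n_h$ and revenue $G_h\Lambda^{-\gamma h}$. Offering exactly group $h$ gives $V_i(S)^\gamma R_i(S)=G_h$, so we call $G_h$ the *worth* of the group.

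**Lemma 8** *If $S$ includes a fraction $x_h$ of group $h$ for each $h$, then*

$$
V_i(S)^\gamma R_i(S)\le\max_h\{G_h\,x_h^\gamma\}+\eta\sum_hG_h.
$$

*Proof.* The empty set is immediate. Otherwise, $V_i(S)=\sum_h\Lambda^hx_h>0$ and

$$
V_i(S)^\gamma R_i(S)=\sum_hG_h\,x_h^\gamma\Big(\frac{\Lambda^hx_h}{V_i(S)}\Big)^{1-\gamma}.
$$

Each term with $x_h<\Lambda^{-1/2}$ is at most $\eta G_h$. If there are other terms, then let $h^*$ be the largest index with $x_{h^*}\ge\Lambda^{-1/2}$. For $h<h^*$, we have $\Lambda^hx_h/V_i(S)\le\Lambda^{h-h^*+1/2}\le\Lambda^{-1/2}$, so these terms are also at most $\eta G_h$. The term with index $h^*$ is at most $G_{h^*}x_{h^*}^\gamma$. □

We write $\Gamma=\sum_iV_i(S_i)^\gamma R_i(S_i)$ and choose $v_0$ so large that $\sum_iV_i(N)^\gamma\le\eta v_0$. In this case,

$$
\Gamma/(1+\eta)\le v_0\,\Pi(S_1,\ldots,S_m)\le\Gamma.\tag{9}
$$

Similarly, if $\Gamma$ has expectation $\bar\Gamma$ under a feasible solution to problem (5), then $v_0\hat z=f^R(\hat z)\ge\bar\Gamma-\eta v_0\hat z$, so that

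$$
v_0\hat z\ge\bar\Gamma/(1+\eta).\tag{10}
$$

### 5.2 Constructing the Constraints

We use the following published result.

**Theorem 9** (Guruswami and Lee 2018) *Fix integers $Q,k\ge2$ and $\eta>0$. Given a $Qk$-uniform hypergraph with nonnegative vertex weights that add up to one, it is NP-hard to distinguish between the following cases.*

*(Yes) The vertices can be colored with $k$ colors so that every color appears at least $Q-1$ times in every hyperedge.*

*(No) Every set of vertices with weight at least $\eta$ contains a hyperedge.*

In our reduction, the vertices are the nests. In the first case, the coloring tells each nest which group to offer in full. In the second case, almost no nest can offer enough of a large group to improve appreciably on a single product. This yields our second main result.

**Theorem 10** *Fix an integer $d\ge1$, a rational $\gamma\in(0,1)$, a factor $\alpha\in[1,\rho(d,\gamma))$ and constants $\delta_0,\kappa>0$. It is NP-hard to find an $\alpha$-approximate solution to problem (2), even when all dissimilarity parameters equal $\gamma$, the rank is at most $d$, the product size is at most $\delta_0(mL)^{-\kappa}$ and each constraint involves a bounded number of nests. Cardinality constraints suffice for $d=1$, and cardinality and space constraints suffice for $d=2$.*

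*Proof.* The expression $1+d(y^\gamma-1)/y$ equals $\rho(d,\gamma)$ at $y=\max\{d,(1-\gamma)^{-1/\gamma}\}$. Thus, we can choose positive integers $k$ and $q$ with $y=k/q\ge d$, and a rational $G\le y^\gamma$, such that

$$
\rho'=1+d\,(G-1)/y>\alpha.
$$

In particular, $G>1$ and $k\ge2$. We choose $\eta>0$ so small that

$$
\rho'/(1+\eta)>\alpha\,\big(1+\eta y+(2d+1)\,\eta G\big).\tag{11}
$$

We take an integer $Q\ge\max\{2,1/\eta\}$ and let $H=qQ+k$. We take $\Lambda$ as in Section 5.1, with $\Lambda$ and $\Lambda^\gamma$ both integers. All of these numbers are constants.

Given a hypergraph from Theorem 9, we create a nest as in Section 5.1 for each vertex $i$, whose weight we denote by $\omega_i$. For an integer $\nu\ge Qk$, the group sizes are $n_0=1$, $n_1=\nu^2$ and $n_h=\nu$ for $h\ge2$. Group 0 has worth $\omega_i$ and every other group has worth $\omega_iG$. Letting $N_h$ denote group $h$, we impose for each hyperedge $E$ the constraints

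$$
\sum_{i\in E}|S_i|\le H\,n_1,\qquad\sum_{i\in E}|S_i\cap N_h|\le H\,n_h\quad(h=2,\ldots,d).\tag{12}
$$

The rank is at most $d$. For $d=2$, the second constraint is a space constraint in which the products in group 2 have unit space requirement and the others have none. After normalization, the product size is at most $1/\nu$. Since $m$ and $L$ do not depend on $\nu$, a polynomially large $\nu$ gives the required product size.

Consider the yes case. Since $dq\le k$, we can assign $q$ colors to each of the groups $1,\ldots,d$ and the remaining colors to group 0. Each nest offers exactly the group assigned to its color. In any hyperedge, the number of nests that offer a given group $h\ge1$ is at most

$$
Qk-(k-q)(Q-1)=qQ+k-q\le H-1.
$$

This verifies the constraints for $h\ge2$. The nests of a hyperedge that do not offer group 1 offer at most $Qk\nu\le n_1$ products in total, so the cardinality constraint also holds. The same argument applies after any cyclic shift of the colors. Over the $k$ shifts, the average of $\Gamma$ is $1-d/y+dG/y=\rho'$. By (9), we get $v_0z^*\ge\rho'/(1+\eta)$.

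Consider the no case and any feasible assortment. For $h\ge1$, let $I_h$ be the set of nests that offer more than a fraction $1/y+\eta$ of group $h$. Since $Qk(1/y+\eta)\ge H$, a hyperedge inside $I_h$ would violate (12). Therefore, $I_h$ has weight less than $\eta$.

For a nest outside $I_1\cup\cdots\cup I_d$, the maximum in Lemma 8 is at most

$$
\omega_i\max\{1,\,G(1/y+\eta)^\gamma\}\le\omega_i(1+\eta y).
$$

For the other nests, whose total weight is at most $d\eta$, this maximum is at most $\omega_iG$. The error terms in Lemma 8 add up to at most $(d+1)\eta G$. By (9), we get $v_0z^*\le1+\eta y+(2d+1)\eta G$. In view of (11), the expected revenue of an $\alpha$-approximate solution distinguishes between the two cases. □

For any fixed $\epsilon$, taking $\kappa=1$ and a small $\delta_0$ makes these instances satisfy the assumption of Theorem 7. Thus, the two theorems apply to the same class of instances and match as $\epsilon\to0$.

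The construction also determines the gap of the relaxation without any complexity assumption. The complete $Qk$-uniform hypergraph with equal weights and at least $Qk/\eta$ vertices is in the no case. However, it is feasible in problem (5) for each nest to offer each group $h\ge1$ with probability $1/y$ and group 0 otherwise. By (10) and (11), we get $\hat z>\alpha z^*$. Together with Theorem 7, this shows that the worst-case ratio $\hat z/z^*$ for small products is $\rho(d,\gamma)$.

Finally, the bound on the product size in Theorem 7 cannot be replaced by a constant, even under the multinomial logit model. This phenomenon is known for packing problems (Chekuri and Khanna 2004). To see it here, use Theorem 9 with $k=2$ and any $Q\ge2$. Give nest $i$ one product with unit preference weight and revenue $\omega_i$, set $v_0=m$ and allow $Q+1$ products in each hyperedge. The product size is $1/(Q+1)$. In the yes case, the heavier color class gives $v_0z^*\ge1/4$. In the no case, a feasible assortment contains no hyperedge, so $v_0z^*\le\eta$. Since $\eta$ is arbitrary, every constant factor is NP-hard.

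## 6 Single Space Constraint

In this section, we return to the case $L=1$ and drop the index $\ell$. We restrict problem (5) to subsets with $C_i(S)\le1$ and let $\hat z_1$ be the resulting fixed point, which is still an upper bound on $z^*$. The restricted problem is the multiple choice knapsack relaxation of Feldman and Topaloglu (2015), with every subset that fits as a candidate. We recall that $\sigma(\gamma)=\max_{q\in[0,1]}\{1-q+q(2-q)^\gamma\}$.

**Theorem 11** *Let $L=1$ and $\gamma\in(0,1)$. If $\gamma_i\le\gamma$ for all $i$ and the product size is at most $\delta<1/m$, then $\hat z_1\le\sigma(\gamma)\,z^*/(1-m\delta)$. Conversely, for any $\delta>0$ and $\alpha<\sigma(\gamma)$, there is an instance with two nests, dissimilarity parameters equal to $\gamma$ and product size at most $\delta$, for which $\hat z_1>\alpha z^*$.*

*Proof.* We fix $z=\hat z_1$ and let $f$ be the largest value of $\sum_ig_i(S_i)$ over feasible assortments. A basic optimal solution to the restricted problem has at most $m+1$ positive variables. It therefore mixes two assortments that differ in at most one nest. Let their space consumptions be $c_1\le c_2$ and their weights be $1-q$ and $q$. Since $(1-q)c_1+qc_2\le1$ and $c_2-c_1\le1$, we have $c_1\le1$ and $c_2\le2-q$. The first assortment is feasible, so its objective value is at most $f$.

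We shrink the second assortment by the factor $t=(1-m\delta)/(2-q)$. We discard its subsets with $g_i(S_i)\le0$. For each remaining subset, we apply Lemma 1 with $s=R_i(S_i)-z$. We take the products in $S_i$ with $a_j>0$ in decreasing order of $a_j/w_{ij}$, stopping as soon as we have a fraction $t$ of the sum of these $a_j$. The products taken before the last one use at most $t\,C_i(S_i)$ units of space. Thus, the new subset uses at most $t\,C_i(S_i)+\delta$ units, and it contributes at least $t^\gamma g_i(S_i)$ by Lemma 1.

The total space is at most $t(2-q)+m\delta=1$, so the objective value of the second assortment is at most $f/t^\gamma$. It follows that

$$
v_0\hat z_1\le(1-q)\,f+q\,f/t^\gamma\le\sigma(\gamma)\,f/(1-m\delta),
$$

and (4) proves the first statement.

For the converse, let $q\in(0,1)$ attain $\sigma(\gamma)$, and set $G=(2-q)^{\gamma-1}$. The first nest is built as in Section 5.1 with two groups. Group 0 has worth $1-(1-q)G$ and uses no space. Group 1 has worth $G$, and its products share one unit of space equally. The second nest has a single group with worth $(1-q)G$, whose products share $1-q$ units equally. Large groups make the product size at most $\delta$, and we choose $v_0$ as in Section 5.1.

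If a feasible assortment offers a fraction $x_1$ of group 1 and a fraction $x_2$ of the second nest, then $x_1+(1-q)x_2\le1$. By Jensen's inequality,

$$
G\,x_1^\gamma+(1-q)\,G\,x_2^\gamma\le G\,(2-q)\Big(\frac1{2-q}\Big)^\gamma=1.
$$

The worths of group 0 and the second nest also add up to one. Hence, Lemma 8 and (9) give $v_0z^*\le1+2\eta$.

The relaxation can offer the second nest in full, group 1 with probability $q$ and group 0 with probability $1-q$. The expectation of $\Gamma$ is then $1-q+q(2-q)G=\sigma(\gamma)$. As in (10), we get $v_0\hat z_1\ge\sigma(\gamma)/(1+\eta)$, and a small $\eta$ completes the proof. □

Thus, the small gaps observed in experiments reflect the instances as well as the size of the products. In the worst case, a gap of up to 25% remains with two nests and arbitrarily small products.

## 7 Conclusions

We determined the approximation threshold of the nested logit assortment problem with arbitrarily many capacity constraints and small products. The threshold depends only on the dissimilarity parameter and on the rank of the constraints within a nest. Rounding a direct extension of the multiple choice knapsack relaxation attains it, and no polynomial time algorithm does better unless P = NP.

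Two questions remain open. First, our hard instances have revenues that differ within a nest by a large constant factor, which grows as $\gamma\to1$. It would be useful to know the threshold when this factor is bounded. Second, Lemma 1 relies on the assumption that a customer who selects a nest makes a purchase. We do not know the threshold when a nest has its own no purchase option.

## A Appendix: Proof of Lemma 2

We first fix $z>0$. The dual of problem (5) minimizes $\sum_\ell\pi_\ell+\sum_iy_i$ subject to $\pi\ge0$, $y\ge0$ and

$$
y_i+\sum_\ell\pi_\ell\,C_{\ell i}(S)\ge g_i(S\,|\,z)\qquad\forall\,i\in M,\ S\subset N.\tag{13}
$$

The condition $y\ge0$ is the constraint for the empty set. Given $\pi\ge0$, we call $\sum_\ell\pi_\ell C_{\ell i}(S)$ the *cost* of $S$. This cost is additive over the products.

We claim that we can compute in polynomial time a collection of subsets for nest $i$ with the following property. For every $S$ with $g_i(S\,|\,z)>0$, the collection has a subset $T$ with no larger cost and with $g_i(T\,|\,z)\ge(1-\epsilon)\,g_i(S\,|\,z)$.

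Since $g_i(S\,|\,z)=\sum_{j\in S}v_{ij}(r_{ij}-z)/V_i(S)^{1-\gamma_i}$, deleting the products with $r_{ij}\le z$ neither lowers this value nor raises the cost. So, we may assume that $s^*=R_i(S)-z$ lies between the smallest and largest positive values of $r_{ij}-z$. A geometric grid of polynomial size on this range has a point $s\in[(1-\epsilon)s^*,s^*]$. The numbers $a_j$ in Lemma 1 are nonincreasing in $s$, so at this grid point we have $a(S)\ge V_i(S)s^*$.

For each grid point, we use the profit rounding method of Ibarra and Kim (1975). We try each positive $a_j$ as the largest profit $\bar a$ in $S$, keep the products with $0<a_j\le\bar a$ and round their profits down to multiples of $\epsilon\bar a/n$. A dynamic program finds a cheapest subset for each rounded total, and we put all of these subsets in the collection. For the correct $s$ and $\bar a$, one of them has cost no larger than that of $S$ and satisfies $a(T)\ge(1-\epsilon)a(S)$. By Lemma 1,

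$$
g_i(T\,|\,z)\ge\big((1-\epsilon)s^*\big)^{1-\gamma_i}\big((1-\epsilon)V_i(S)s^*\big)^{\gamma_i}=(1-\epsilon)\,g_i(S\,|\,z),
$$

which proves the claim.

We now run the ellipsoid method (Grötschel et al. 1988) to look for a dual solution with objective value at most $(1-\epsilon)v_0z$. At each point, we check the sign conditions, the objective bound and the constraints in (13) for the subsets in the collections. There are two possible outcomes.

In the first outcome, some point $(\pi,y)$ passes all checks. By the claim, $(\pi,y)/(1-\epsilon)$ is dual feasible. Thus, $f^R(z)\le v_0z$, which implies $z\ge\hat z$.

In the second outcome, the method ends with polynomially many constraints that are incompatible with the objective bound. By duality, problem (5) restricted to the corresponding subsets and the empty sets has optimal value at least $(1-\epsilon)v_0z$. We solve this restricted problem to obtain $\lambda$.

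Finally, we let $\bar r=\max_{i,j}r_{ij}$, which is at least $\hat z$ because $f^R(\bar r)=0$. We try $z=(1-\epsilon)^h\bar r$ for $h=1,2,\ldots$ and stop the first time that the second outcome occurs. The preceding value is at least $\hat z$, so the final value satisfies $z\ge(1-\epsilon)\hat z$. The search stops no later than the first value below $\hat z$. Since $\hat z$ is at least the expected revenue from offering a single product with revenue $\bar r$, the number of trials is polynomial in the input size and $1/\epsilon$. □
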